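\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Question}{Question}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\p}{{\bf p}}
\newcommand{\e}{{\bf e}}
\newcommand{\g}{{\bf g}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bt}{{\bf t}}
\newcommand{\0}{{\bf 0}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
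\newcommand{\SOL}{\mathrm{SOL}}

\begin{document}
\title{Universality of Q-Tensors with One Negative Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A real tensor $\A$ of order $m$ and dimension $n$ is a Q-tensor when the system
$$\x\ge\0,\quad \q+\A\x^{m-1}\ge\0,\quad \x^\top(\q+\A\x^{m-1})=0$$
is solvable for all $\q\in\R^n$. Song and Qi proved that for nonnegative tensors this property amounts to positivity of the diagonal. We show that in every order $m\ge3$ a single negative entry rules out any comparable criterion. Given a semialgebraic set $S\subset\R^k_+$, we construct a nonsymmetric tensor, of dimension depending on $S$, with exactly one negative entry and $k$ free nonnegative entries, which is a Q-tensor precisely when the vector of free entries lies in $S$. For fixed $m\ge3$, every quantifier-free polynomial description of the Q-tensors with one negative entry has degree sum $2^{\Omega(n)}$, and recognizing these tensors is $\forall\exists\R$-complete. In contrast, R-tensors, strictly semi-positive tensors and Q-matrices with one negative entry are characterized by their sign patterns.

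\vspace{3mm}
\noindent{\bf Key words:} Q-tensor, R-tensor, nonnegative tensor, semialgebraic set, universality, tensor complementarity problem.

\vspace{3mm}
\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 14P10, 68Q17.
\end{abstract}

\section{Introduction}

Vectors are written in bold type and tensors in calligraphic type, and all data are real. We put $I_n=\{1,\dots,n\}$, $\e=(1,\dots,1)^\top$ and $\gamma_+=\max\{\gamma,0\}$. Inequalities between vectors are componentwise, $\R^n_+$ is the nonnegative orthant, and $\|\cdot\|$ is the Euclidean norm. A form is a homogeneous polynomial.

A square matrix $A$ is a {\bf Q-matrix} if for every $\q$ some $\x\ge\0$ satisfies $\q+A\x\ge\0$ and $\x^\top(\q+A\x)=0$. In several classes of matrices this property has a simple description. Murty \cite{M72} proved that for nonnegative matrices it is equivalent to positivity of the diagonal. It is equivalent to the R$_0$ property for P$_0$-matrices, by Aganagi\'c and Cottle \cite{AC}, and for symmetric semi-monotone matrices, by Gowda \cite{G90}. Pratihar, Gowda and Sivakumar \cite{PGS} recently described it by sign patterns and determinants for triangular matrices and some variants of banded matrices.

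Song and Qi \cite{SQ} introduced Q-tensors by means of the tensor complementarity problem, which asks for $\x\in\R^n$ with
$$\x\ge\0,\quad \q+\A\x^{m-1}\ge\0,\quad \x^\top(\q+\A\x^{m-1})=0.\leqno{\rm TCP}(\q,\A)$$
They showed that R-tensors are Q-tensors, and they extended Murty's theorem: for a nonnegative tensor,
\begin{equation}\label{eq:SQ}
\mbox{Q}\iff\mbox{R}\iff\mbox{strictly semi-positive}\iff\mbox{positive diagonal}.
\end{equation}
Huang, Suo and Wang \cite{HSW} added the R$_0$ and ER properties to this list, and proved that Q and R$_0$ are equivalent for strong P$_0$-tensors. Gowda, Luo, Qi and Xiu \cite{GLQX} studied the Q property of Z-tensors. Sharma and Palpandi \cite{SP} showed that a symmetric tensor of rank one is a Q-tensor exactly when it is positive. The work closest to ours is a pair of examples in \cite[Examples 3.1 and 3.2]{HSW}. These are two-dimensional Q-tensors with one negative entry which are not R$_0$-tensors, so \eqref{eq:SQ} does not hold verbatim for such tensors.

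This leaves two questions. Is there a corrected criterion for tensors with one negative entry? If not, how complicated can the Q property be for them?

We show that for $m\ge3$ it is as complicated as the Tarski--Seidenberg theorem permits: every semialgebraic subset of $\R^k_+$ arises by fixing all but $k$ entries of such a tensor. This is a universality theorem in the sense of those of Mn\"ev \cite{Mn} for point configurations and Datta \cite{Da} for Nash equilibria, and it shares their idea of encoding arithmetic by auxiliary variables. The difficulty here is that $\q$ is arbitrary. It can shift every equation of the encoding and force any auxiliary variable to vanish, while only one coefficient in the whole system may be negative.

In Section 2 we recall the definitions and the known results that we use, and we analyze two small complementarity problems.

In Section 3 we first give sign criteria for the classes which remain simple under one negative entry (Proposition \ref{p:sign}). We then present the basic construction (Proposition \ref{p:main}). For each order $m\ge3$ it yields the universality theorem (Theorem \ref{t:univ}), an unconditional exponential lower bound for quantifier-free criteria (Corollary \ref{c:deg}), and $\forall\exists\R$-completeness with one negative entry (Theorem \ref{t:hard}). The tensors that we construct are not symmetric, and their dimension is not bounded.

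\section{Preliminaries}

Let $T_{m,n}$ be the space of tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Throughout, $d=m-1$. The $i$th {\bf row} of $\A$ is the form
$$F_i(\x)=(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$$
of degree $d$. The solution set of TCP$(\q,\A)$ is denoted by $\SOL(\q,\A)$.

\begin{Definition}[\cite{SQ}]
A tensor $\A\in T_{m,n}$ is
\begin{itemize}
\item[(i)] a {\bf Q-tensor} if $\SOL(\q,\A)\ne\emptyset$ for all $\q\in\R^n$;
\item[(ii)] an {\bf R$_0$-tensor} if $\SOL(\0,\A)=\{\0\}$, and an {\bf R-tensor} if $\SOL(t\e,\A)=\{\0\}$ for all $t\ge0$;
\item[(iii)] {\bf semi-positive} ({\bf strictly semi-positive}) if every nonzero $\x\ge\0$ has an index $i$ with $x_i>0$ and $F_i(\x)\ge0$ ($F_i(\x)>0$).
\end{itemize}
\end{Definition}

Our examples all lie in the following class.

\begin{Definition}\label{d:U}
Let $U_{m,n}$ be the set of $\A\in T_{m,n}$ such that
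\begin{itemize}
\item[(i)] exactly one entry is negative;
\item[(ii)] one diagonal entry is zero and the others are positive;
\item[(iii)] the form $\x^\top\A\x^{m-1}$ has nonnegative coefficients;
\item[(iv)] $\SOL(\0,\A)$ is a single coordinate ray.
\end{itemize}
\end{Definition}
By (iii), these tensors are copositive and semi-positive.

We specify a tensor by naming its variables and giving a row $F_x$ for each variable $x$. The coefficient of a monomial is stored in the one entry with $i_2\le\dots\le i_m$, and the remaining entries are zero. We write $\q=-\bc$, and $x\perp W$ stands for $x\ge0$, $W\ge0$, $xW=0$. The problem then consists of the conditions $x\perp F_x-c_x$. If $\psi$ is an increasing bijection of $\R_+$, then
\begin{equation}\label{eq:scalar}
x\perp\psi(x)-\gamma\quad\iff\quad x=\psi^{-1}(\gamma_+).
\end{equation}

\begin{Example}\label{e:HSW}
The rows $F_u=u^2-uv$ and $F_v=u^2$ define a tensor in $U_{3,2}$. Huang, Suo and Wang \cite[Example 3.2]{HSW} showed that it is a Q-tensor. This tensor, or its analogue of order $m$, is the principal sub-tensor that carries the negative entry in our construction.
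\end{Example}

\begin{Lemma}[{\cite[Corollary 3.2, Theorems 3.4 and 3.5]{SQ}}]\label{l:SQ}
Semi-positive R$_0$-tensors are R-tensors, and R-tensors are Q-tensors. A nonnegative tensor is a Q-tensor exactly when its diagonal is positive.
\end{Lemma}

If $\B$ is nonnegative with positive diagonal, then $\SOL(-\bc,\B)$ is therefore nonempty. It is also compact, since $y_i>0$ implies $b_{i\cdots i}y_i^d\le c_i$ for a solution $\y$.

A set is {\bf semialgebraic} if it is defined by a finite Boolean combination of polynomial equations and inequalities. By the Tarski--Seidenberg theorem, quantifying over real variables again gives semialgebraic sets \cite{BCR}. Every semialgebraic set is a coordinate projection of a real algebraic set: replace $f>0$ by $f\xi^2=1$ with a new variable $\xi$, and use sums of squares for intersections and products for unions.

The class $\forall\exists\R$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall\x\,\exists\y\,\varphi(\x,\y)$ over $\R$, where $\varphi$ is quantifier-free with integer coefficients. It contains NP and co-NP.

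\begin{Lemma}[{Schaefer and \v{S}tefankovi\v{c} \cite[Section 2.3]{SS}, two quantifier blocks}]\label{l:SS}
Given an integer polynomial $f$, with powers written as repeated products, it is $\forall\exists\R$-complete to decide whether for every $\x\in[-1,1]^k$ there is $\y\in[-1,1]^l$ with $f(\x,\y)\ge0$.
\end{Lemma}

We close this section with two problems in two variables. The first lets nonnegative rows subtract, and the second has three solutions which survive perturbation.

\begin{Lemma}\label{l:sub}
For all $\beta,\beta'\in\R$ the problem
$$x\perp(x+x')^d+x-\beta,\qquad x'\perp(x+x')^d-\beta'$$
has exactly one solution. If it is positive, then $x=\beta-\beta'$. It is positive whenever $\beta>\beta'$ and $(\beta-\beta')^d<\beta'$.
\end{Lemma}

\begin{proof}
These are the optimality conditions for minimizing the coercive, strictly convex function $\frac1{d+1}(x+x')^{d+1}+\frac12x^2-\beta x-\beta'x'$ on $\R^2_+$. At a positive solution both right-hand sides vanish, and subtracting them gives $x=\beta-\beta'$. Under the last hypothesis, $x=\beta-\beta'$ and $x'=(\beta')^{1/d}-x$ form a positive solution.
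\end{proof}

\begin{Lemma}\label{l:three}
Let $d\ge2$, $c_0=12\cdot4^{d-2}$ and
\begin{equation}\label{eq:sel}
\begin{aligned}
F_s&=(\tau+s+s')^{d-2}(s^2+2s'^2+3\tau s),\\
F_{s'}&=(\tau+s+s')^{d-2}(2s^2+s'^2+3\tau s').
\end{aligned}
\end{equation}
For $\tau=1$ consider the problem $s\perp F_s-c_s$, $s'\perp F_{s'}-c_{s'}$.
\begin{itemize}
\item[(i)] For $c_s=c_{s'}=c_0$ it has exactly three solutions, and they are positive.
\item[(ii)] There is $\delta>0$, depending only on $d$, such that it has three solutions with distinct values of $s$ whenever $(c_s-c_0)^2+(c_{s'}-c_0)^2<\delta^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
We have $F_s-F_{s'}=(1+s+s')^{d-2}(s-s')(3-s-s')$. Let $c_s=c_{s'}=c_0$. The origin is not a solution. A solution with $s>0=s'$ would have $F_{s'}\ge F_s=c_0$, hence $s\ge3$ and $F_s\ge18\cdot4^{d-2}$, a contradiction. By symmetry all solutions are positive, so they lie on the lines $s+s'=3$ and $s=s'$.

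On the first line $F_s=4^{d-2}(3s^2-9s+18)$, and $F_s-c_0$ has the simple roots $s=1,2$. On the second, $F_s=(1+2s)^{d-2}(3s^2+3s)$ has positive derivative for $s\ge0$ and equals $c_0$ at one point $s\in(\frac32,2)$. This proves (i).

Each solution lies on only one of the lines. There the gradient of $F_s-F_{s'}$ is a nonzero normal to that line, and the derivative of $F_s$ along the line is nonzero. So the Jacobian of $(F_s,F_{s'})$ is nonsingular, and (ii) follows from the inverse function theorem.
\end{proof}

\section{Tensor Complementarity Problem and Tensors with One Negative Entry}

We begin with the part of \eqref{eq:SQ} that survives. For matrices, similar arguments appear in \cite[Theorems 2.2 and 5.2]{PGS}.

\begin{Proposition}\label{p:sign}
Let $m\ge2$, and let $\A\in T_{m,n}$ have exactly one negative entry, with first index $1$.
\begin{itemize}
\item[(i)] $\A$ is strictly semi-positive if and only if its diagonal is positive.
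\item[(ii)] $\A$ is an R-tensor if and only if either its diagonal is positive, or there is $k\ne1$ such that $a_{1k\cdots k}<0$, $a_{i\cdots i}>0$ for all $i\ne k$, and $a_{ki_2\cdots i_m}>0$ for some $i_2,\dots,i_m\in\{1,k\}$.
\item[(iii)] If $m=2$, then $\A$ is a Q-matrix if and only if it is an R-matrix.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Necessity follows by testing the unit vectors. If the diagonal is positive and $\0\ne\x\ge\0$, then $F_i(\x)>0$ for each $i\ne1$ with $x_i>0$. If there is no such $i$, then $x_1>0$ and $F_1(\x)>0$.

(ii), (iii) Let $\A$ be a Q-tensor. For $i\ne1$, $q_i>0$ forces $x_i=0$ in any solution. Taking $\q=(-1,1,\dots,1)^\top$ thus gives $a_{1\cdots1}>0$. Suppose $a_{k\cdots k}=0$, and take $q_k=-1$ and $q_i=1$ for $i\ne k$. A solution is supported in $\{1,k\}$ and has $F_k\ge1$. So row $k$ has a positive entry with indices in $\{1,k\}$, and $x_1>0$, whence $F_1=-1$. If $m=2$, this gives $a_{1k}<0$. If $\A$ is an R-tensor of any order, then also $a_{1k\cdots k}<0$, since otherwise the $k$th unit vector solves TCP$(\0,\A)$. In both cases $k$ is unique, and the condition in (ii) holds.

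Conversely, a strictly semi-positive tensor is an R-tensor, so assume the second alternative in (ii). As in (i), $\A$ is semi-positive. A solution of TCP$(\0,\A)$ is supported in $\{1,k\}$. The supports $\{1,k\}$, $\{k\}$ and $\{1\}$ give $F_k>0$, $F_1<0$ and $F_1>0$ respectively, and each is impossible. Lemma \ref{l:SQ} now shows that $\A$ is an R-tensor and a Q-tensor.
\end{proof}

From now on $m\ge3$, that is, $d\ge2$. A nonnegative tensor with positive diagonal always gives a solvable problem, but its solution sets can be intricate. We will use one negative entry to turn a property of these sets into a failure of solvability.

\begin{Definition}
Let $\B\in T_{m,N}$ be nonnegative with positive diagonal, and let $h$ and $r$ be forms on $\R^N$. A vector $\bc\in\R^N$ is an {\bf obstruction} for $(\B,h,r)$ if $r$ is constant on $\SOL(-\bc,\B)$ and every $\y\in\SOL(-\bc,\B)$ satisfies $\y>\0$ and $h(\y)<0$.
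\end{Definition}

By homogeneity, positive multiples of obstructions are obstructions.

\begin{Proposition}\label{p:main}
Let $m\ge3$, and let $\B\in T_{m,N}$ be nonnegative with positive diagonal. Let $h$ be a form of degree $D\ge1$ with $M$ monomials, and let $r$ be zero or a form of degree $d$ with nonnegative coefficients. Then there is $\A\in U_{m,n}$, with $n\le3N+2D^2M+6$, which is a Q-tensor if and only if $(\B,h,r)$ has no obstruction.

The first $N$ rows of $\A$ are those of $\B$, and the other rows depend only on $m,N,h,r$. For fixed $m,D$ and rational data, $\A$ is computable in polynomial time.
\end{Proposition}

\begin{proof}
{\it Step 1: the tensor.} Let $\y$ be the variables of $\B$, let $\sigma=y_1+\dots+y_N$, and let $K$ be the sum of the positive coefficients of $h$. We apply the identity
$$\sigma^D-y_{i_1}\cdots y_{i_D}=\sum_{j=1}^Dy_{i_1}\cdots y_{i_{j-1}}(\sigma-y_{i_j})\sigma^{D-j}$$
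to the monomials of $h$ with positive coefficients, and obtain
\begin{equation}\label{eq:dec}
K\sigma^D-h=\sum_\mu\ell_{\mu1}\cdots\ell_{\mu D}.
\end{equation}
Here there are at most $DM$ terms, and the $\ell_{\mu j}$ are linear forms in $\y$ with nonnegative coefficients.

Let $x$ be a variable and $\ell$ such a linear form. A {\it multiplier} with input $x$ and factor $\ell$ consists of two new variables $z,x'$ with rows
$$F_z=z^d+\sigma^{d-2}\ell x,\qquad F_{x'}=x'^d+\sigma^{d-1}x'+z^d.$$
Its output is $x'$. Starting from a new variable $\pi$, connect $N$ multipliers in series, with factors $y_1,\dots,y_N$, and call the last output $\xi$. For each $\mu$, starting from $\xi$, connect $D$ multipliers in series, with factors $\ell_{\mu1},\dots,\ell_{\mu D}$, and call the last output $\xi_\mu$. Finally add variables $\alpha,\rho,\zeta,u,v$, and put
$$\begin{aligned}
F_\pi&=\pi^d+u^{d-1}v,& F_\alpha&=\alpha^d+\sigma^{d-1}\textstyle\sum_\mu\xi_\mu,\\
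F_\rho&=\rho^d+\rho^{d-1}v+\alpha^d+K\sigma^{d-1}\xi,\qquad& F_\zeta&=\zeta^d+\sigma\rho^{d-1},\\
F_u&=u^d-u^{d-1}v,& F_v&=u^d+\zeta^d+r(\y).
\end{aligned}$$
With the rows of $\B$, this defines $\A$. The assertions on its size, dependence and computation are immediate.

The only negative coefficient is in $F_u$, and the only zero diagonal entry is that of $v$. The negative term cancels in $uF_u+vF_v=u^{d+1}+v\zeta^d+vr(\y)$. In a solution of TCP$(\0,\A)$ all variables other than $u,v$ vanish, because their rows are nonnegative with positive diagonal entries. Then $u^{d+1}=0$. All rows vanish on the $v$-axis, so $\A\in U_{m,n}$.

\smallskip
{\it Step 2: reduction to two variables.} Fix $\bc\in\R^n$, and let $\bc_\y$ consist of its first $N$ components. The first $N$ conditions say that $\y\in Y:=\SOL(-\bc_\y,\B)$. Fix such a $\y$. Let $u,v\ge0$ and $w=u^{d-1}v$. By \eqref{eq:scalar}, the conditions for $\pi$, the multipliers, $\alpha$, $\rho$ and $\zeta$ determine these variables one after another, as continuous functions of $(u,v)$. In particular $\pi^d=(c_\pi-w)_+$, and each multiplier satisfies
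\begin{equation}\label{eq:mult}
x'^d+\sigma^{d-1}x'=\big(c_{x'}-(c_z-\sigma^{d-2}\ell x)_+\big)_+.
\end{equation}
The quantity
$$\Phi(w)=\alpha^d+K\sigma^{d-1}\xi=\Big(c_\alpha-\sigma^{d-1}\sum_\mu\xi_\mu\Big)_++K\sigma^{d-1}\xi$$
depends on $(u,v)$ only through $w$, and
\begin{equation}\label{eq:rho}
\rho^{d-1}(\rho+v)=\Gamma(w):=(c_\rho-\Phi(w))_+\le|c_\rho|.
\end{equation}
Put $\kappa=-c_u$ and $\beta=r(\y)+(c_\zeta)_+-c_v$. Since $\zeta^d=(c_\zeta-\sigma\rho^{d-1})_+$, the two remaining conditions are
\begin{equation}\label{eq:uv}
u\perp u^d-w+\kappa,\qquad v\perp W:=u^d-\min\{(c_\zeta)_+,\sigma\rho^{d-1}\}+\beta.
\end{equation}
Thus TCP$(-\bc,\A)$ is solvable if and only if \eqref{eq:uv} is solvable for some $\y\in Y$.

\smallskip
{\it Step 3: if $\y$ has a zero component or $h(\y)\ge0$, then $\Phi$ is nonincreasing.} If $y_i=0$, the multiplier with factor $y_i$ has constant output, so $\xi$ and $\Phi$ are constant. Let $\y>\0$ and $h(\y)\ge0$. By \eqref{eq:mult}, raising the input of a multiplier by $t\ge0$ raises its output by an amount in $[0,t\ell/\sigma]$, whatever $\bc$ is. Hence $\xi$ is nonincreasing in $w$. Also, by \eqref{eq:dec}, raising $\xi$ by $t$ lowers $\alpha^d$ by at most
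$$\sigma^{d-1}\big(K-h(\y)/\sigma^D\big)t\le K\sigma^{d-1}t.$$
So $\Phi$ is a nondecreasing function of $\xi$, and the claim follows.

\smallskip
{\it Step 4: if \eqref{eq:uv} has no solution, then $\kappa>0$, $\beta=0$ and $\Phi(0)<\Phi(\kappa)$.} Consider the part in $\R^2_+$ of the curve $v=u+\kappa u^{1-d}$, which is the ray $v=u$ when $\kappa=0$. It is connected, the first condition of \eqref{eq:uv} holds on it, and $W\to\infty$ along it as $u\to\infty$. A zero of $W$ on the curve would be a solution, so $W>0$ on the curve. If $\kappa\le0$, its endpoint $(|\kappa|^{1/d},0)$ is then a solution. Hence $\kappa>0$, and letting $u\to0$ along the curve gives $\beta\ge0$.

The first condition also holds on the ray $u=0$. Therefore $W(0,0)<0$ and $W$ has no zero on this ray, so $W<0$ on it. As $v\to\infty$ we have $\rho\to0$ by \eqref{eq:rho}, which gives $\beta\le0$. Thus $\beta=0$, and $W(0,0)<0$ implies $c_\zeta>0$, $\sigma>0$ and $\Gamma(0)>0$.

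Suppose $\Gamma(\kappa)>0$. As $u\to0$ along the curve, $w\to\kappa$ and $v\sim\kappa u^{1-d}$. By \eqref{eq:rho}, $\rho^{d-1}\sim\Gamma(\kappa)u^{d-1}/\kappa$. Then $W=u^d-\sigma\rho^{d-1}<0$ for small $u$, a contradiction. Hence $\Gamma(\kappa)=0<\Gamma(0)$, that is, $\Phi(0)<c_\rho\le\Phi(\kappa)$.

Steps 3 and 4 show that if TCP$(-\bc,\A)$ is unsolvable, then every $\y\in Y$ satisfies $\y>\0$, $h(\y)<0$ and $r(\y)=c_v-(c_\zeta)_+$. So $\bc_\y$ is an obstruction.

\smallskip
{\it Step 5: the converse.} Let $\bc_\y$ be an obstruction, and let $r_0$ be the value of $r$ on $Y$. For $0<\varepsilon<1$ put
$$c_\pi=\varepsilon^d,\qquad c_u=-1,\qquad c_v=r_0+1,$$
and let all other new components of $\bc$ be $1$. Then $\kappa=1$, and $\beta=0$ for every $\y\in Y$.

If $w\ge1$, then $\pi$ and all outputs vanish, so $\Phi(w)=1$ and $\rho=0$. If $w=0$, then $\pi=\varepsilon$. The set $Y$ is a compact subset of the open orthant, so for small inputs \eqref{eq:mult} gives $x'=x\ell/\sigma+O(x^2)$ uniformly on $Y$. By \eqref{eq:dec},
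$$\Phi(0)=1+\sigma^{d-1}\,\frac{h(\y)}{\sigma^D}\,\frac{y_1\cdots y_N}{\sigma^N}\,\varepsilon+O(\varepsilon^2).$$
Since $h<0$ on $Y$, we can fix $\varepsilon$ so that $\Phi(0)<1$ for all $\y\in Y$.

Now \eqref{eq:uv} has no solution for any $\y\in Y$. Indeed, $u=0$ gives $w=0$, $\rho>0$ and $W<0$. If $u>0$, the first condition gives $w=u^d+1$, hence $v>0$, $\rho=0$ and $W=u^d>0$. So $\A$ is not a Q-tensor.
\end{proof}

We come to the main result. By a {\bf coordinate family} $\A(\bth)$, $\bth\in\R^k_+$, we mean a tensor in which $k$ specified off-diagonal entries equal $\theta_1,\dots,\theta_k$ and all other entries are fixed.

\begin{Theorem}\label{t:univ}
Let $m\ge3$, $k\ge1$ and $S\subset\R^k_+$. The following are equivalent:
\begin{itemize}
\item[(i)] $S$ is semialgebraic;
\item[(ii)] for some $n$ there is a coordinate family $\A(\bth)$, contained in $U_{m,n}$, with
$$S=\{\bth\in\R^k_+:\ \A(\bth)\mbox{ is a Q-tensor}\}.$$
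\end{itemize}
\end{Theorem}

\begin{proof}
The Tarski--Seidenberg theorem shows that (ii) implies (i). Assume (i). There are $l\ge k$ and polynomials $f_1,\dots,f_J$ on $\R^l$ such that a point $\bth\in\R^k_+$ lies outside $S$ exactly when some $\bet\in\R^l$ satisfies
\begin{equation}\label{eq:eta}
\theta_i-\eta_i=0\quad(i\in I_k),\qquad f_j(\bet)=0\quad(j\in I_J).
\end{equation}
Since $\bc$ can shift the value of any computed quantity, we will represent the left-hand sides of \eqref{eq:eta} as slopes with respect to the variable $s$ of Lemma \ref{l:three}.

The first variables of $\B(\bth)$ are $\tau$ and $a_i,a_i'$ for $i\in I_l$. The row of each is its own $d$th power. Next come $s,s'$ with the rows \eqref{eq:sel}. The other variables are added in pairs. Let $P,P'$ be forms of degree $d$ in earlier variables, with nonnegative coefficients. A {\it subtractor} for $P-P'$ consists of two new variables $x,x'$ with rows
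$$F_x=(x+x')^d+\tau^{d-1}x+P',\qquad F_{x'}=(x+x')^d+P.$$
Its output is $x$. We add the following subtractors.
\begin{itemize}
\item[(a)] For each monomial $\eta_{i_1}\cdots\eta_{i_p}$ of each $f_j$, a chain of $p$ subtractors. The $\nu$th is for $\tau^{d-2}(a_{i_\nu}-a'_{i_\nu})\tilde x$, where $\tilde x$ is the preceding output, or $s$ if $\nu=1$. The last output represents the monomial, and $s$ represents the monomial $1$.
\item[(b)] For each $j\in I_J$, a subtractor for $\tau^{d-1}$ times the linear form obtained from $f_j$ by replacing each monomial by its representative.
\item[(c)] For each $i\in I_k$, a subtractor with $P=\theta_i\tau^{d-1}s+\tau^{d-2}a_i's$ and $P'=\tau^{d-2}a_is$.
\end{itemize}
For $\bth\ge\0$ the tensor $\B(\bth)$ is nonnegative with positive diagonal, and each $\theta_i$ occupies one off-diagonal entry. Let $o_1,\dots,o_{J+k}$ be the outputs in (b) and (c). With $c_0,\delta$ from Lemma \ref{l:three}, put
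$$h=(F_s-c_0\tau^d)^2+(F_{s'}-c_0\tau^d)^2-\delta^2\tau^{2d},\qquad r=\tau^{d-2}\sum_\nu o_\nu^2.$$
These forms do not involve $\bth$, so Proposition \ref{p:main} gives a coordinate family $\A(\bth)$ in $U_{m,n}$. We must show that an obstruction exists if and only if $\bth\notin S$.

Let $\bc$ satisfy $c_\tau=1$. All points of $\SOL(-\bc,\B(\bth))$ have $\tau=1$ and the same $a_i,a_i'$. Put $\eta_i=a_i-a_i'$. By Lemma \ref{l:sub}, each solution $(s,s')$ of the problem in Lemma \ref{l:three} extends to exactly one such point. At a positive point every subtractor satisfies $x=P-P'+c_x-c_{x'}$. By induction along the chains, all positive points satisfy
\begin{equation}\label{eq:slope}
o_\nu=\lambda_\nu s+\gamma_\nu,
\end{equation}
where the $\lambda_\nu$ are the left-hand sides of \eqref{eq:eta} and the $\gamma_\nu$ depend only on $\bc$ and $\bth$.

Suppose $\bc$ is an obstruction. Then $c_\tau>0$, and we may scale so that $c_\tau=1$. Solutions exist and are positive, so they have $F_s=c_s$ and $F_{s'}=c_{s'}$. The inequality $h<0$ is thus the hypothesis of Lemma \ref{l:three}(ii). Hence there are three solutions with distinct values of $s$, and they are positive and give the same value of $r$. By \eqref{eq:slope}, the polynomial $\sum_\nu(\lambda_\nu s+\gamma_\nu)^2$ in $s$ takes one value three times. So $\sum_\nu\lambda_\nu^2=0$, which gives \eqref{eq:eta} and $\bth\notin S$.

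Conversely, let $\bet$ satisfy \eqref{eq:eta}. Write $\eta_i=a_i-a_i'$ with $a_i,a_i'>0$, and put $c_\tau=1$, $c_{a_i}=a_i^d$, $c_{a_i'}=(a_i')^d$ and $c_s=c_{s'}=c_0$. There are exactly three solutions $(s,s')$, all positive. Treat the subtractors in order. For each, first choose $c_x-c_{x'}$ so large that $P-P'+c_x-c_{x'}>0$ at the three partial solutions. Keeping this difference fixed, choose $c_{x'}$ so large that Lemma \ref{l:sub} makes all three extensions positive. At the end there are exactly three solutions. They are positive, they have $h=-\delta^2$, and they have $r=\sum_\nu\gamma_\nu^2$ by \eqref{eq:slope}. So $\bc$ is an obstruction.
\end{proof}

For nonnegative tensors, the Q property is described by $n$ linear inequalities. One negative entry makes the description exponentially larger.

\begin{Corollary}\label{c:deg}
For each $m\ge3$ there is a constant $C_m$ such that the following hold for all $j\ge1$ and $n\ge36j+C_m$.
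\begin{itemize}
\item[(i)] Some coordinate family $\A(\theta)$, $\theta\ge0$, in $U_{m,n}$ fails to be a Q-tensor for exactly $2^j$ values of its one free entry.
\item[(ii)] If a Boolean combination of sign conditions on real polynomials in the entries is equivalent to the Q property on $U_{m,n}$, then the degrees of these polynomials sum to at least $2^j$.
\end{itemize}
\end{Corollary}

\begin{proof}
In \eqref{eq:eta} take $k=1$, $l=j+1$ and the polynomials $\eta_{i+1}-4\eta_i+4\eta_i^2$ $(i\in I_j)$ and $2\eta_{j+1}-1$. Each point of $(0,1)$ has exactly two preimages under $\eta\mapsto4\eta(1-\eta)$, both in $(0,1)$. So \eqref{eq:eta} is solvable for exactly $2^j$ values of $\theta$, all in $(0,1)$. The construction uses $5j+3$ subtractors, so $N=12j+11$, and $h$ depends only on $m$. Proposition \ref{p:main} gives dimension at most $36j+C_m$. Adding independent variables $x$ with rows $x^d$ raises the dimension to $n$ and proves (i).

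For (ii), restrict the polynomials to this family and discard those that vanish identically. Each of the $2^j$ values is a root of a remaining polynomial, since otherwise all the signs would be constant near it.
\end{proof}

Corollary \ref{c:deg} concerns explicit formulas. Our last theorem gives a lower bound for algorithms.

\begin{Theorem}\label{t:hard}
For each fixed $m\ge3$, deciding whether a rational tensor of order $m$ with exactly one negative entry is a Q-tensor is $\forall\exists\R$-complete. It remains $\forall\exists\R$-hard on $\bigcup_nU_{m,n}$.
\end{Theorem}

\begin{proof}
Membership follows from the definition of a Q-tensor. We prove hardness.

\smallskip
{\it Step 1: a normal form.} Let $\Delta$ denote a standard simplex $\{\ba\ge\0:\sum_ia_i=1\}$. It is $\forall\exists\R$-hard to decide
\begin{equation}\label{eq:sent}
\forall\ba\in\Delta\ \ \exists\bb\in\R^l:\quad\|\bb\|=1,\quad g_1(\ba,\bb)=\dots=g_J(\ba,\bb)=0
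\end{equation}
for rational polynomials $g_j$ of degree at most two. Indeed, take a sentence as in Lemma \ref{l:SS}. The map $x_i=\min\{2ka_i-1,1\}$ sends $\Delta\subset\R^{k+1}$ onto $[-1,1]^k$. Each $x_i$ is determined by two linear inequalities and one quadratic equation, so it can be made an existential variable. Introduce a variable for each partial product in $f$, and replace each inequality, including the bounds on $\y$, by an equation with a squared slack. For $\ba\in\Delta$, the solutions of the resulting quadratic system have norm at most an integer of polynomial bit size. Rescaling and adding one slack coordinate gives \eqref{eq:sent}.

Put $\omega=1/(9l)$, $g_0=\omega(\|\bb\|^2-1)$ and $\partial_i=\partial/\partial b_i$. Multiply $g_1,\dots,g_J$ by a small positive rational number so that $\sum_{j\ge1}g_j^2\le\omega^2$ and $\sum_{j\ge1}(\partial_ig_j)^2\le\omega^2$ on $\Delta\times[-3,3]^l$ for all $i$. Let $\g=(g_0,\dots,g_J)^\top$. Then \eqref{eq:sent} says that $\g(\ba,\cdot)$ has a zero for each $\ba\in\Delta$. On $\Delta\times[-3,3]^l$ we have $|g_j|\le1$, $\|\partial_i\g\|\le1$ and
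\begin{equation}\label{eq:out}
b_i\,\g^\top\partial_i\g\ge2\omega^2(\|\bb\|^2-1)b_i^2-3\omega^2\ge21\omega^2\quad\mbox{if }|b_i|\ge2.
\end{equation}
Let $L=J+1+l$ and $\z=(\bt,\bb)\in\R^L$. Define a map of degree at most two by
$$G(\ba,\z)=\big(\bt-\g,\ \bt^\top\partial_1\g,\ \dots,\ \bt^\top\partial_l\g\big)\in\R^L.$$

\smallskip
{\it Step 2: if $\ba\in\Delta$, $\g(\ba,\bb^0)=\0$ and $\|\p\|\le\omega^2$, then some $\z\in[-2,2]^L$ satisfies}
\begin{equation}\label{eq:pert}
G(\ba,\z)=\p,\qquad\|\bt\|^2\le7l\|\p\|.
\end{equation}
Write $\p=(\p',\p'')\in\R^{J+1}\times\R^l$, and let $\bb$ minimize $\phi=\frac12\|\g+\p'\|^2-\bb^\top\p''$ on $[-2,2]^l$. If $|b_i|=2$, then \eqref{eq:out} gives $b_i\partial_i\phi\ge21\omega^2-4\|\p\|>0$, which is impossible at a minimizer. So $\nabla\phi(\bb)=\0$. With $\bt=\g(\ba,\bb)+\p'$ we get $G(\ba,\z)=\p$ and $\z\in[-2,2]^L$. Finally, $\phi(\bb)\le\phi(\bb^0)$ and $\|\bb^0\|=1$ give
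$$\|\bt\|^2\le\|\p'\|^2+2(2\sqrt l+1)\|\p''\|\le7l\|\p\|.$$

\smallskip
{\it Step 3: the tensor.} The variables of $\B$ are $\ba$ and $\x,\x'\in\R^L$. Let $\tau=\sum_ia_i$, and let $\sigma$ be the sum of all the variables. With $\Lambda=\frac12(1+5L)^{-d}$, define forms of degree $d$ by
$$\hat G_i=\tau^dG_i(\ba/\tau,\ \x/\tau-2\e),\qquad P=\Lambda(\tau+x_1+\dots+x_L)^d.$$
Choose a rational $\gamma\in(0,1]$ of polynomial bit size such that all coefficients of all $\gamma\hat G_i$ have modulus at most $\Lambda$. Then the rows
$$F_{a_i}=a_i^d,\qquad F_{x_i}=(x_i+x_i')^d+P+\gamma\hat G_i,\qquad F_{x_i'}=(x_i+x_i')^d+P$$
define a nonnegative tensor $\B$ with positive diagonal. When $\tau=1$ we write $\z=(\bt,\bb)=\x-2\e$. In that case $F_{x_i}-F_{x_i'}=\gamma G_i(\ba,\z)$, and $P\le1$ for $\x\in[0,5]^L$. Put $C=32L^2/(\gamma^2\omega^4)$ and
$$E=\sum_{i=1}^L\big[(F_{x_i}-5^d\tau^d)^2+(F_{x_i'}-5^d\tau^d)^2\big],\qquad V=\sum_{i=1}^{J+1}(x_i-2\tau)^2,$$
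$$h=C\sigma^4E-\tau^{2d}V^2,\qquad r=0.$$
We have $V\le4L\sigma^2$ on the orthant, and $V=\|\bt\|^2$ when $\tau=1$. The form $h$ has the fixed degree $2d+4$, so all the data are computable in polynomial time. By Proposition \ref{p:main}, it suffices to show that an obstruction exists if and only if \eqref{eq:sent} is false.

\smallskip
{\it Step 4: suppose \eqref{eq:sent} is false.} The set of $\ba\in\Delta$ for which $\g(\ba,\cdot)$ has no zero is relatively open, by compactness of the sphere. So it contains some $\ba>\0$. Put $c_{a_i}=a_i^d$ and $c_{x_i}=c_{x_i'}=5^d$, and take any point of $\SOL(-\bc,\B)$. Its first block is $\ba$, so $\tau=1$. Complementarity gives $x_i+x_i'\le5$ for all $i$. Hence $\z\in[-2,3]^L$ and $P\le1$, and feasibility gives $(x_i+x_i')^d\ge5^d-1\ge4^d$.

If $x_i=0$, then $x_i'>0$, so $z_i=-2$ and $G_i\ge0$. If $x_i'=0$, then $z_i\ge2$ and $G_i\le0$. In both cases $|z_i|\ge2$ and $z_iG_i\le0$. This is impossible for a component of $\bt$, because $|g_j|\le1$. So those pairs are positive, and $\bt=\g(\ba,\bb)$. By \eqref{eq:out}, it is then impossible for a component of $\bb$ as well. Thus the solution is positive, $E=0$, and $h=-\|\g(\ba,\bb)\|^4<0$. So $\bc$ is an obstruction.

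\smallskip
{\it Step 5: suppose \eqref{eq:sent} is true and $\bc$ is an obstruction.} All solutions have the same $\ba>\0$, and we may scale so that $\tau=1$. Put $p_i=(c_{x_i}-c_{x_i'})/\gamma$. Every solution is positive, so it satisfies
$$E=\sum_{i=1}^L\big[(c_{x_i}-5^d)^2+(c_{x_i'}-5^d)^2\big]\ge\tfrac12\gamma^2\|\p\|^2.$$
Since $h<0$ and $\sigma\ge1$, it also satisfies $CE<V^2/\sigma^4\le\min\{16L^2,V^2\}$. Solutions exist, so the first bound gives $E<\frac12\gamma^2\omega^4$. Hence $\|\p\|<\omega^2$ and $c_{x_i'}>5^d-1$ for all $i$. The second bound shows that every solution has
\begin{equation}\label{eq:big}
\|\bt\|^2=V>4L\omega^{-2}\|\p\|\ge7l\|\p\|.
\end{equation}
Now take $\z$ as in \eqref{eq:pert}, and put $\x=\z+2\e\in[0,4]^L$. As $c_{x_i'}-P>5^d-2>4^d$, the numbers $x_i'=(c_{x_i'}-P)^{1/d}-x_i$ are positive. They give $F_{x_i'}=c_{x_i'}$ and $F_{x_i}=c_{x_i'}+\gamma p_i=c_{x_i}$. So $(\ba,\x,\x')$ is a solution that violates \eqref{eq:big}, a contradiction.
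\end{proof}

The results for tensors with at most one negative entry are summarized below.
\begin{center}
\begin{tabular}{l|l|l}
Property & No negative entry & One negative entry\\ \hline
Strictly semi-positive & positive diagonal & positive diagonal\\
R & positive diagonal & sign pattern\\
Q, $m=2$ & positive diagonal & sign pattern\\
Q, fixed $m\ge3$ & positive diagonal & universal, $\forall\exists\R$-complete
\end{tabular}
\end{center}

\begin{Remark}
Multiplying the row $F_u$ by $\varepsilon\in(0,1]$ preserves both the Q property and membership in $U_{m,n}$. So the negative entry in our examples can be made arbitrarily small while all other rows stay fixed.
\end{Remark}

\begin{Remark}
In Proposition \ref{p:main}, once the other components of $\q$ are given, at most one value of $q_v$ makes TCP$(\q,\A)$ unsolvable. Hence for all our tensors, whether or not they are Q-tensors, the problem is solvable for almost every $\q$.
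\end{Remark}

\begin{Question}
Let $m\ge3$.
\begin{itemize}
\item Do Theorems \ref{t:univ} and \ref{t:hard} have analogues for symmetric tensors whose associated form has exactly one negative coefficient?
\item By Proposition \ref{p:sign}, a tensor with positive diagonal and one negative entry is a Q-tensor. Is the Q property already universal for tensors with positive diagonal and two negative entries?
\end{itemize}
\end{Question}

\begin{thebibliography}{99}
\bibitem{AC} M. Aganagi\'c and R.W. Cottle, A note on Q-matrices, Math. Programming 16 (1979), 374--377.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.
\bibitem{Da} R.S. Datta, Universality of Nash equilibria, Math. Oper. Res. 28 (2003), 424--432.
\bibitem{G90} M.S. Gowda, On Q-matrices, Math. Programming 49 (1990), 139--141.
\bibitem{GLQX} M.S. Gowda, Z. Luo, L. Qi and N. Xiu, Z-tensors and complementarity problems, arXiv:1510.07933.
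\bibitem{HSW} Z.-H. Huang, Y.-Y. Suo and J. Wang, On Q-tensors, arXiv:1509.03088.
\bibitem{Mn} N.E. Mn\"ev, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in: Topology and Geometry -- Rohlin Seminar, Lecture Notes in Math. 1346, Springer, 1988, 527--543.
\bibitem{M72} K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, Linear Algebra Appl. 5 (1972), 65--108.
\bibitem{PGS} S. Pratihar, M.S. Gowda and K.C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322.
\bibitem{SS} M. Schaefer and D. \v{S}tefankovi\v{c}, Beyond the existential theory of the reals, Theory Comput. Syst. 68 (2024), 195--226; arXiv:2210.00571.
\bibitem{SP} S. Sharma and K. Palpandi, A criterion for Q-tensors, arXiv:2304.08119.
\bibitem{SQ} Y. Song and L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.
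\end{thebibliography}

\end{document}
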